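# Conditional predictive inference after variable selection by column pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column pivoting selects explanatory variables one at a time, always taking the one that is worst explained, in the sample, by those already taken. We ask whether generalized cross-validation, and the prediction interval based on it, remain valid when one sample serves for this selection and for the least-squares fit. We consider Gaussian regression with $n$ observations and $p$ variables, of which $k\le\gamma n$ are selected for a fixed $\gamma<1$. Let $\kappa$ be the largest variance of an explanatory variable divided by the smallest eigenvalue of their covariance matrix. If $p$ is polynomial in $n$ and $\kappa\le n/(\log n)^{C}$ for a suitable constant $C$, the unadjusted interval is asymptotically valid, conditional on the training sample. This follows from a finite-sample bound that does not involve the number $\binom pk$ of candidate models. The condition on $\kappa$ is sharp up to the logarithm: if $k/n\to\gamma$, then for each $\lambda>0$ there are designs with $\kappa\le\lambda n$ whose limiting coverage probability, which we compute, is below the nominal level.

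## 1. Introduction

### 1.1. Motivation and summary

Leeb [7] shows that generalized cross-validation gives approximately valid prediction intervals after selection from a collection $\mathcal M$ of Gaussian regression models. His bound on the exceptional probability has the form

$$C_1\exp\big[\log\#\mathcal M-C_2(n-|\mathcal M|)\big],$$

where $|\mathcal M|$ is the size of the largest model. His motivating example is the testing of converters, where 64 out of 8192 measurements are selected from a sample of size 88. In that example $\log\binom{8192}{64}\approx371$, while $n-|\mathcal M|=24$. More generally, the bound is void for selection among all subsets once $k$ is proportional to $n$ and $p/k$ is large.

The selection method in this application has structure that a count of models ignores. Stenbakken and Souders [12] choose measurements by QR factorization with pivoting [2]. We study the basic, deterministic form of this rule, applied to the data matrix. It never looks at the response. It does look at the omitted variables, and these are part of the error term of the selected model. Can it overfit?

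The answer depends on $\kappa$, and the threshold is $\kappa\approx n$. Below the threshold, the selection can be ignored to first order (Theorem 3.1 and Proposition 4.1). This permits very strong correlation: for polynomial $p$, it suffices that variables of unit variance carry independent measurement errors of variance $n^{-0.99}$. At the threshold, the true mean-squared prediction error can exceed its estimate by a constant factor (Theorem 3.3).

### 1.2. Our results in broader context

Moscovich and Rosset [8] show that selection without the response can bias cross-validation. One of their examples is the first step of our rule. Information bounds such as those of Russo and Zou [10] charge a deterministic rule the entropy of its output, which here can be of order $k\log(p/k)$.

In numerical linear algebra, the same procedure is known as pivoting on a Gaussian sketch. Xiao, Gu and Langou [14] analyze it by treating the sketch as Gaussian given the pivots. Duersch and Gu [4, Section 3.3] point out the dependence, but proceed as though it were absent. For a single block of pivots, our theorems describe when this simplification is correct to first order. We know of no earlier result that accounts for the dependence when the rule is deterministic, the variables are correlated, $k\asymp n$ and $p/k\to\infty$.

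The proof borrows several ideas:

- Splitting off a little independent noise is the device of smoothed analysis [11].
- Huang and Tikhomirov [5] study Gaussian elimination with independent entries by viewing unselected rows as Gaussian vectors restricted to a convex set.
- Comparing a Gaussian surface integral with a thin layer goes back at least to [9].
- Lemma A.1 resembles the sampling argument of Clarkson and Shor [3], and uses Tropp's matrix supermartingale [13].
- Coupling two diffusions through a common Brownian motion is standard.

The observation that links them is that the variables that were *almost* selected form an almost orthogonal system. Hence selection perturbs the data little in operator norm, although it carries much information.

### 1.3. Outline of the paper

Section 2 describes the setting. Sections 3 and 4 state the results on model evaluation and on prediction intervals. Section 5 collects remarks, and the proofs are in the appendices.

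## 2. Basic assumptions and quantities of interest

The training sample $(X,Y)$ consists of $n$ independent copies of $(x,y)$, where

$$y=x'\beta+u,\qquad x\sim N(0,\Sigma).\tag{1}$$

Here $\Sigma$ is a positive definite $p\times p$ matrix, and $u$ is centered Gaussian and independent of $x$. Set

$$\kappa=\max_j\Sigma_{jj}\big/\lambda_{\min}(\Sigma).$$

The largest eigenvalue of $\Sigma$ plays no role, and $\beta$ is unrestricted. We allow $u=0$, so that the response may be one of the $x_j$.

For a model $m\subseteq\{1,\dots,p\}$, let $\sigma^2(m)=\operatorname{Var}[y\mid x_j,\ j\in m]$. Let $\hat y^{(f)}(m)$ be the least-squares predictor of a new response $y^{(f)}$, and put

$$\rho^2(m)=E\big[(y^{(f)}-\hat y^{(f)}(m))^2\mid X,Y\big].$$

With $\operatorname{RSS}(m)$ the residual sum of squares, the usual estimators are

$$\hat\sigma^2(m)=\frac{\operatorname{RSS}(m)}{n-|m|},\qquad \hat\rho^2(m)=\hat\sigma^2(m)\,\frac{n}{n-|m|}.$$

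The second is generalized cross-validation. If $\sigma^2(m)=0$, all these quantities vanish and their ratios are read as one. Otherwise, for a fixed model of size $k$, we have [1, 7]

$$\frac{\operatorname{RSS}(m)}{\sigma^2(m)}\sim\chi^2_{n-k},\qquad \frac{\rho^2(m)}{\sigma^2(m)}\sim1+\frac{\chi^2_k}{\chi^2_{n-k+1}}.\tag{2}$$

*Column pivoting* is defined as follows. Given $j_1,\dots,j_{s-1}$, let $\Pi_s$ project onto the orthogonal complement of the columns $X_{j_1},\dots,X_{j_{s-1}}$. Set

$$j_s=\operatorname*{argmax}_l\|\Pi_sX_l\|,\qquad\theta_s=\|\Pi_sX_{j_s}\|^2,\qquad\hat m_s=\{j_1,\dots,j_s\}.$$

Almost surely there are no ties, and $\theta_1>\theta_2>\cdots$. We fix $\gamma\in(0,1)$ and run $k$ steps, where $1\le k\le\gamma n$ and $k<p$.

## 3. Evaluating the selected models

Let $\Delta$ be the largest of the quantities

$$\left|\log\frac{\hat\rho^2(\hat m_t)}{\rho^2(\hat m_t)}\right|,\qquad\left|\log\frac{\hat\sigma^2(\hat m_t)}{\sigma^2(\hat m_t)}\right|,\qquad0\le t\le k.$$

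**Theorem 3.1.** *There are an absolute constant $a>0$ and a constant $c>0$, depending only on $\gamma$, such that for each $0<\varepsilon\le1$ and each data-generating process as in (1),*

$$P(\Delta>\varepsilon)\le\exp\left[\log(np)-c\left(\frac{\varepsilon^{12}n}{\kappa}\right)^{a}\right].\tag{3}$$

The number of variables enters (3) through $\log p$, in place of $\log\binom pk$. For polynomial $p$, the bound tends to zero if $\kappa\le n/(\log n)^{2/a}$. If $\kappa\le n^{0.99}$, then $\log p$ may grow like a small power of $n$.

In converter testing, all omitted measurements are to be predicted. Bonferroni's inequality gives the following.

**Corollary 3.2.** *Except on an event whose probability is at most $p$ times the bound in (3), we have $\Delta\le\varepsilon$ simultaneously for the responses $x_1,\dots,x_p$. In that case, for each $s\le k$,*

$$\operatorname{Var}[x_{j_s}\mid x_j,\ j\in\hat m_{s-1}]\ge e^{-2\varepsilon}\max_l\operatorname{Var}[x_l\mid x_j,\ j\in\hat m_{s-1}],$$

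*where the variances are population quantities, evaluated at the selected indices.*

Thus each step is nearly the best greedy step available to someone who knows $\Sigma$. The next result shows that the ratio $n/\kappa$ in (3) is the right one.

**Theorem 3.3.** *Let $k/n\to\gamma\in(0,1)$ and $\lambda>0$. There are data-generating processes as in (1), with $p=2k$, $\operatorname{Var}[u]>0$ and $\kappa\le\lambda n$ for large $n$, such that*

$$\rho^2(\hat m_k)/\hat\rho^2(\hat m_k)\longrightarrow\Lambda(\gamma,\lambda)>1$$

*in probability. The limit is given in (B.1), and*

$$\lim_{\lambda\to\infty}\Lambda(\gamma,\lambda)=1+\sqrt{2/\pi}\,\gamma(2-\gamma).$$

In these examples the variables come in nearly identical pairs, whose members differ by a small multiple of the response plus noise. From each pair, pivoting tends to take the member whose true correlation with the response reinforces the accidental one.

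## 4. Predictive inference based on the selected model

Let $\mathcal I(m)$ be the interval $\hat y^{(f)}(m)\pm z\hat\rho(m)$, where $z=\Phi^{-1}(1-\alpha/2)$. Given the training sample, its coverage probability is $2\Phi(z\hat\rho(m)/\rho(m))-1$. Because $\sup_t t\,\Phi'(t)<1/4$, the next statement follows directly from Theorems 3.1 and 3.3.

**Proposition 4.1.** *(i) Let $\hat m$ be any data-dependent choice among $\hat m_0,\dots,\hat m_k$. Except on an event whose probability is bounded as in (3),*

$$\big|P\big(y^{(f)}\in\mathcal I(\hat m)\mid X,Y\big)-(1-\alpha)\big|\le\varepsilon/4.$$

*If $\hat m$ minimizes $\hat\rho^2$ among these models, then also $|\log\{\hat\rho^2(\hat m)/\min_t\rho^2(\hat m_t)\}|\le\varepsilon$.*

*(ii) For the processes of Theorem 3.3, the conditional coverage probability of $\mathcal I(\hat m_k)$ converges in probability to $2\Phi(z/\sqrt{\Lambda})-1<1-\alpha$.*

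For $\gamma=64/88$ and large $\lambda$, we have $\Lambda\approx1.74$, and a nominal 95% interval covers with probability about 86%.

## 5. Remarks and extensions

**Remark 5.1.** With unknown means and an intercept, pivot on the centered columns. These are equivalent to $n-1$ observations from (1). Given the centered data, the conditional bias of the predictor is centered Gaussian, and its variance is $1/n$ times that of the prediction error. Hence the asymptotic conclusions are unchanged.

**Remark 5.2.** The exponents in (3) are not optimized, and the bound gives no numerical guarantee at $n=88$. We do not treat $k/n\to1$, and we do not determine the worst possible value of $\rho^2/\hat\rho^2$ when $\kappa$ is of order $n$ or larger. Proposition 4.1 compares lengths only along the pivoting path.

## Appendix A: Proof of Theorem 3.1

### A.1. Preliminaries

Rescale so that $\max_j\Sigma_{jj}=1$. Fix $L\ge\log(np)$ and set

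$$\delta=(\kappa/n)^{1/6},\qquad\omega=\delta^2/\kappa.$$

Constants $c,C$ depend only on $\gamma$, and $L^*$ stands for $C$ times an absolute power of $L$. All may change from line to line. We prove that, for a suitable $L^*$,

$$P(\Delta>L^*\sqrt\delta)\le e^{-L}\qquad\text{whenever }L^*\sqrt\delta\le1.\tag{A.1}$$

The theorem follows by solving $L^*\sqrt\delta=\varepsilon$ for $L$, since (3) is trivial if the solution is below $\log(np)$. In proving (A.1), we may assume that $L$ is large, $L^4\le n$ and $\delta$ is small. Then $\omega\ge1/n$.

Call an event *negligible* if its probability is at most $Ce^{-cL^3}$. A union of $(np)^C$ such events is negligible. Write $\|\cdot\|_L$ for the $L$-th moment norm. A variable whose $2L$-th moment norm is at most $(np)^C$ contributes at most one to $\|\cdot\|_L$ on a negligible event.

For matrices, $\|\cdot\|$ is the operator norm. We use the triangular truncation inequality [6] in the following form, obtained by sorting the columns.

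**(T)** If, in each column of a matrix with at most $n+p$ rows, the entries outside some interval of rows are set to zero, the norm grows by at most a factor $CL$.

Write $X=X^0+\sqrt\omega Z$, where $Z$ is standard Gaussian and independent of $X^0$, whose rows are $N(0,\Sigma-\omega I)$. Until variable $l$ is selected, the algorithm runs as it would with column $l$ deleted, and that run is independent of $Z_l$. This has two consequences.

First, chi-square tail bounds show that

$$\mathcal E=\{c\,\omega n\le\theta_k\le\theta_1\le4n\}$$

has negligible complement. A *level* is a power of two $\Theta\in[c\,\omega n,8n]$. There are at most $CL$ levels. For each, put $h=L^{-2}\sqrt{\omega/\Theta}$.

Second, for a symmetric matrix $D$, let

$$\psi_l(D)=\omega^{-1/2}X_l'DZ_l-\operatorname{tr}D=\omega^{-1/2}X_l^{0\prime}DZ_l+(Z_l'DZ_l-\operatorname{tr}D).$$

Suppose that $\|D\|\le20$ and that $D$ is determined by the run without $l$. By the tail bounds for Gaussian linear and quadratic forms, outside a negligible event,

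$$|\psi_l(D)|\le CL^{3/2}\big(\omega^{-1/2}\|DX_l\|+\sqrt n\big).\tag{A.2}$$

### A.2. Variables that were almost selected

Choose $a_1,\dots,a_p\in\mathbb R^p$ with Gram matrix $\Sigma$. Let $a_{l,s}$ be the component of $a_l$ orthogonal to $a_{j_1},\dots,a_{j_{s-1}}$.

Fix $t\le k$ and a level $\Theta$. For $l\notin\hat m_{t-1}$, consider the stretched column $X_l^+=X_l+(e^{3h}-1)\Pi_tX_l$. Call $l$ *$(t,\Theta)$-critical* if

- $\|\Pi_tX_l\|^2\le2\Theta$;
- $\|\Pi_sX_l^+\|^2\le\theta_s$ for all $s<t$;
- $\|\Pi_sX_l^+\|^2>\theta_s$ for some $s\in[t,k]$.

With $s$ the first step as in the last condition, set $\zeta_l=(\Pi_sX_l/\sqrt{2\Theta},\ a_{l,s})\in\mathbb R^{n+p}$.

**Lemma A.1.** *Let $M$ be the maximum over $(t,\Theta)$ of $\|\sum_{l\text{ critical}}\zeta_l\zeta_l'\|$. Then $\|M\|_L\le CL^3$.*

*Proof.* Since $M\le2p$, it suffices to prove the bound for fixed $(t,\Theta)$ outside a negligible event.

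Cut the real line into intervals of length $3h$, and pair each point $r$ of every second interval with $r+3h$. There are two such pairings, and each point is the lower member in one of them. Fix one pairing. We treat the critical $l$ for which $r_l=\log\|\Pi_tX_l\|$ is a lower member.

Condition on $X^0$ and on the first $t-1$ selected indices and columns. The remaining columns are independent Gaussian vectors, each restricted by the constraints of the steps $s<t$. Condition further on each $(I-\Pi_t)X_l$, on the direction of $\Pi_tX_l$, and on the pair containing $r_l$. What remains is one independent coin per column, deciding between the lower and the upper value.

Call a pair *fair* if the upper value has probability at least $1/4$ and the lower value satisfies $e^{2r}\le2\Theta$. If $l$ is critical and $r_l$ is the lower member, the upper member is admissible, and its log-odds equal

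$$-(e^{3h}-1)\psi_l(\Pi_t)-(e^{3h}-1-3h)(n-t+1)-(e^{3h}-1)^2\frac{\|\Pi_tX_l\|^2}{2\omega}.$$

By (A.2), this is $O(L^{-1/2})$. So, outside a negligible event, all these pairs are fair.

Now run steps $t,\dots,k$ as follows. Give each column its upper value until its coin is revealed. In step $s$, take the column with the largest current residual. If its coin is unrevealed, reveal it: select the column if the outcome is "upper", and otherwise lower its value and repeat. If its coin was revealed earlier, select it. This reproduces column pivoting. The coin of a critical lower member is revealed in precisely the step that defines $\zeta_l$.

When the $i$-th coin is revealed, form $\zeta$ as above from the lower value and the current step. Set $Y_i=\zeta\zeta'/2$ if the pair is fair and the outcome is "upper", and $Y_i=0$ otherwise. The residuals of successive pivots are orthogonal, both in the sample and in the population. Hence $\sum Y_i\preceq I$.

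Let $K=\sum_iE_{i-1}Y_i$. Because $\log E_{i-1}e^{-Y_i}\preceq-\frac12E_{i-1}Y_i$, Lieb's concavity theorem gives $E\operatorname{tr}\exp(K/2-\sum Y_i)\le n+p$, as in [13]. Therefore $Ee^{\|K\|/2}\le e(n+p)$. Finally, $8K$ dominates the sum of $\zeta\zeta'$ over all revealed fair pairs. ∎

### A.3. Comparison with an independent Gaussian matrix

For an ordered list $\pi$ of $k$ indices, relabel the variables so that $\pi=(1,\dots,k)$. Write $\Sigma=A'A$ with $A$ upper triangular with positive diagonal. Let $Q$ be an orthogonal matrix whose first $k$ columns are the Gram–Schmidt vectors of $X_1,\dots,X_k$, completed as a function of these vectors. Put

$$R=Q'XA^{-1}.$$

Call position $(w,i)$ *free* if $w<i\le k$ or $i>k$. For fixed $\pi$, Bartlett's decomposition says that the free entries of $R$ are standard normal, that $R_{ss}\sim\chi_{n-s+1}$ for $s\le k$, and that all these are independent. The other entries vanish. Note that $R_{ss}=\sqrt{\theta_s}/A_{ss}$.

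Call a free position *far* if $i>k$ or $\theta_i\le(1-\delta)\theta_w$. Let $\mathcal O$ set all entries outside the far positions to zero. For $|J|\le n$, let $E_J$ be spanned by $\beta$ and the coordinate vectors indexed by $\{1,\dots,k\}\cup J$. Define the seminorm

$$|B|_*=\max_{|J|\le n}\big\|B|_{AE_J}\big\|.$$

By (T), $|\mathcal OB|_*\le CL|B|_*$.

**Lemma A.2.** *Evaluate these objects at the selected list $\hat\pi=(j_1,\dots,j_k)$. On an extended probability space there is a matrix $\tilde R$ whose free entries, given $(\hat\pi,\theta_1,\dots,\theta_k)$, are independent and standard normal, and*

$$\big\|1_{\mathcal E}\,|\mathcal O(R-\tilde R)|_*\big\|_L\le L^*\delta\sqrt n.$$

*Proof.* **Step 1: Smoothing the selection event.** Fix $\pi$. Put $\nu_l=l$ for $l\le k$ and $\nu_l=n+1$ otherwise, and let $\theta_{n+1}=0$. Let $H_{wl}=(Q'Z_l)_w$ for $w<\nu_l$, and $H_{wl}=0$ otherwise.

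The free entries of $H$ are independent standard normals. They are independent of

$$\mathcal G=\sigma(X^0,\Pi_1Z_1,\dots,\Pi_kZ_k),$$

as one sees by exposing the columns in order. Put $R^1=\sqrt\omega HA^{-1}$ and $R^0=R-R^1$. Then $R^1$ is supported on the free positions, while $Q$, $\theta$ and $R^0$ are $\mathcal G$-measurable.

The covariance operator $\Gamma$ of $R^1$ satisfies $\Gamma\preceq\omega\kappa I=\delta^2I$. Comparing characteristic functions shows that, given $\theta$, the free part of $R^0$ is $N(0,I-\Gamma)$. A union bound over $\pi$ and $J$ gives, at $\pi=\hat\pi$,

$$\big\||R^1|_*\big\|_L\le C\delta\sqrt{nL}.\tag{A.3}$$

For $v\in\mathbb R^n$, let $v_{[s,t)}$ retain the entries $s\le w<t$. Given decreasing $\theta$, the event $\hat\pi=\pi$ says that, for each $l$, the first $\nu_l-1$ entries of $v=Q'X_l$ lie in the convex set

$$K_l=\big\{\|v_{[s,\nu_l)}\|^2\le\theta_s-\theta_{\nu_l}\ \text{ for }s\le k,\ s<\nu_l\big\}.$$

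Given $\mathcal G$, these vectors are independent, with means $(R^0A_l)_{[1,\nu_l)}$ and covariance $\omega I$. So $P(\hat\pi=\pi\mid\mathcal G)=f(R^0)=\prod_lP_l$, where $P_l$ is the Gaussian measure of $K_l$.

Let $S=\nabla\log f$, with the gradient taken in the free entries. It is Lipschitz, since a Gaussian restricted to a convex set has smaller covariance. Gaussian integration by parts gives $\Gamma S=E[R^1\mid R^0,\hat\pi=\pi]$.

**Step 2: The coupling.** Given $\hat\pi=\pi$ and $\theta$, the law of the free part of $R^0$ is stationary for

$$d\xi_t=\{-\xi_t+(I-\Gamma)S(\xi_t)\}\,dt+\sqrt2\,(I-\Gamma)^{1/2}dB_t.$$

The stationary solution satisfies

$$\xi_0=\tilde\xi+\int_{-\infty}^0e^t(I-\Gamma)S(\xi_t)\,dt,\qquad\tilde\xi\sim N(0,I-\Gamma).$$

Identify $\xi_0$ with the free part of $R^0$, and let $\tilde R$ be $\tilde\xi$ plus an independent $N(0,\Gamma)$ matrix. That matrix also obeys (A.3), and so does $\Gamma S$ by Jensen's inequality. By Minkowski's inequality, it remains to prove

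$$\big\|1_{\mathcal E}\|\mathcal OS\|\big\|_L\le\frac{L^*}{\delta\sqrt\omega}=L^*\delta\sqrt n.\tag{A.4}$$

**Step 3: The gradient as a surface integral.** Condition on $\mathcal G$ and on $\hat\pi=\pi$, and let $\phi_l$ be the resulting density on $K_l$. On the face where constraint $s$ is tight, let $\mu_{l,s}$ be surface measure weighted by $(\theta_s-\theta_{\nu_l})^{1/2}\phi_l$. The divergence theorem gives

$$S_{wi}=-\sum_{l\ge i}\ \sum_{s\le\min(w,k)}\frac{A_{il}}{\theta_s-\theta_{\nu_l}}\int v_w\,d\mu_{l,s}.$$

If $(w,i)$ is far, every term has $i>s$ and $\theta_s-\theta_{\nu_l}\ge\delta\theta_s$. Thus

$$\mathcal OS=-\mathcal O\sum_{(l,s)}\frac1{\theta_s-\theta_{\nu_l}}\int v_{[s,\nu_l)}\,(A_l)_{[s,p]}'\,d\mu_{l,s},\tag{A.5}$$

where the sum runs over the pairs with $\theta_s-\theta_{\nu_l}\ge\delta\theta_s$.

Fix a level $\Theta$, and keep only the terms with $\Theta/2<\theta_s\le\Theta$. On face $(l,s)$, put $b(v)=(v_{[s,\nu_l)}/\sqrt{2\Theta},\,(A_l)_{[s,p]})$. By the Cauchy–Schwarz inequality, the sum of these terms has norm at most

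$$\frac3{\delta\sqrt\Theta}\Big\|\sum_{(l,s)}\int b\,b'\,d\mu_{l,s}\Big\|.\tag{A.6}$$

**Step 4: From faces to critical variables.** Let $t_0$ be the first step with $\theta_{t_0}\le2\Theta$, and $t_1$ the first with $\theta_{t_1}\le\Theta$. For each $l$ occurring in (A.6), define a diagonal matrix $D$ by

$$D_{ww}=\begin{cases}20\,\Theta/\theta_w,&w<t_1,\\ 1,&t_1\le w<\nu_l,\\ 0,&w\ge\nu_l.\end{cases}$$

Suppose that $v$ lies on one of our faces $(l,s)$, and that $Q'X_l=e^{-tD}v$ with $h\le t\le2h$. We claim that $l$ is then $(t_0,\Theta)$-critical, with first violation no later than step $s$.

Indeed, $\|\Pi_{t_0}X_l\|^2\le2\Theta$ and $\|\Pi_sX_l^+\|^2\ge e^{2h}\theta_s$. For $s'<t_0$, we have $\|v_{[t_1,n]}\|^2\le\Theta<\theta_{s'}/2$, so that

$$\|\Pi_{s'}X_l^+\|^2\le\theta_{s'}-\big(1-e^{-40h\Theta/\theta_{s'}}\big)\frac{\theta_{s'}}2+2\Theta(e^{6h}-1)\le\theta_{s'}.$$

This proves the claim. Moreover, in our coordinates $b(v)$ arises from $\zeta_l$ by restricting each half to an interval and multiplying the first half by $e^t\le2$. By (T), the sum of $bb'$ over all such $l$ has norm at most $CL^2M$.

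For $t>0$, the point $e^{-tD}v$ is interior to $K_l$. So the map $(v,t)\mapsto e^{-tD}v$ is injective. Its Jacobian is $(\theta_s-\theta_{\nu_l})^{1/2}e^{-t\operatorname{tr}D}$. Put $\varphi(t)=\phi_l(e^{-tD}v)e^{-t\operatorname{tr}D}$. Then $\varphi'/\varphi=\psi_l$, where $\psi_l=\psi_l(QDQ')$ is evaluated along the path. Differentiating $e^{t/h}\varphi(t)$ gives

$$\varphi(0)\le\frac{e^2}h\left[\int_h^{2h}\varphi\,dt+\int_0^{2h}(h|\psi_l|-1)_+\,\varphi\,dt\right].$$

Multiply by $bb'$ and integrate over the faces. It follows that (A.6) is at most

$$\frac C{\delta\sqrt\Theta\,h}\,E\Big[L^2M+\sum_l(h|\psi_l|-1)_+\ \Big|\ \mathcal G,\ \hat\pi=\pi\Big].\tag{A.7}$$

For given $\Theta$ and $\nu_l$, the matrix $QDQ'$ is determined by the run without $l$. Grouping the rows $w<t_1$ dyadically by $\theta_w$, and using the constraints, gives $\|DQ'X_l\|^2\le C\Theta$. By (A.2), the sum in (A.7) therefore vanishes outside a negligible event. Its $2L$-th moment norm is at most $(np)^C$.

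Finally, $\sqrt\Theta\,h=L^{-2}\sqrt\omega$. Apply Lemma A.1 and Jensen's inequality to (A.7), sum over the levels, and use (T) for the operator $\mathcal O$ in (A.5). This proves (A.4). ∎

### A.4. Completion of the proof

Each statement in this subsection fails with probability at most $Ce^{-3L}$.

Apply Lemma A.2 and Markov's inequality with each $t\le k$ in place of $k$. The block of rows and columns beyond $t$ consists of far positions. Apply the usual singular value bounds to its Gaussian counterpart, with a union bound over sets of $d$ variables. We obtain, simultaneously for $0\le t\le k$, $d\le n$, and all $b\in\mathbb R^p$ with at most $d$ nonzero entries outside $\hat m_t$,

$$\Big|\|\Pi_{t+1}Xb\|-\sqrt{n-t}\,\sigma_{b,t}\Big|\le\big(L^*\delta\sqrt n+C\sqrt{dL}\big)\sigma_{b,t}.\tag{A.8}$$

Here $\sigma_{b,t}^2$ is the population variance of $x'b$ given the variables in $\hat m_t$.

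Taking $d=1$ shows that $R_{ss}=\sqrt{n-s+1}+O(L^*\delta\sqrt n)$ and

$$\theta_s=(n-s+1)\max_l\|a_{l,s}\|^2\,(1+O(L^*\delta)).$$

The maximum is nonincreasing in $s$. Hence every free position that is not far satisfies $i-w\le T$, where $T=\lceil L^*\delta n\rceil$.

Taking $d=2T$ shows that each diagonal block of $R$ with indices in $(t,t+2T]\cap[1,k]$ equals $\sqrt{n-t}\,U$, where $U$ is upper triangular with singular values $1+O(L^*\sqrt\delta)$. Thus $\|U-(U')^{-1}\|\le L^*\sqrt\delta$. This difference has the same strictly upper triangular part as $U$. By (T), the non-far free entries in rows $(t,t+T]$ form a matrix of norm at most $L^*\sqrt{\delta n}$.

Alternate blocks of $T$ rows involve disjoint columns, so the same bound holds for all non-far free entries together. It also holds for those of the Gaussian matrix $\tilde R$. Complete $\tilde R$ with independent $\chi_{n-s+1}$ diagonal entries and with zeros. Then $\tilde R$ has the Bartlett law given $\hat\pi$, and

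$$|R-\tilde R|_*\le L^*\sqrt{\delta n}.$$

Assume $\sigma^2=\sigma^2(\hat m_k)>0$. Let $\bar\beta$ be $A\beta$ with its first $k$ entries set to zero. Let $B$ consist of the first $k$ columns of $R$ and the column

$$\{R\bar\beta+Q'(Y-X\beta)\}/\sigma.$$

With $W=B'B/n$, the normal equations give

$$\frac{\operatorname{RSS}(\hat m_k)}{\sigma^2}=\frac n{(W^{-1})_{k+1,k+1}},\qquad\frac{\rho^2(\hat m_k)}{\sigma^2}=\frac{(W^{-2})_{k+1,k+1}}{(W^{-1})_{k+1,k+1}^2}.$$

Define $\tilde W$ in the same way from $\tilde R$. The coupling involves only $X$, so $Y-X\beta$ may be taken independent of it. Then $n\tilde W$ is a standard Wishart matrix. The eigenvalues of $\tilde W$ lie in $[c,C]$, and $\|W-\tilde W\|\le L^*\sqrt\delta$.

Both ratios therefore agree, up to a factor $1+O(L^*\sqrt\delta)$, with variables distributed as in (2). These equal $n-k$ and $n/(n-k)$ up to a factor $1+O(\sqrt{L/n})$. A union bound over the model sizes $t\le k$ proves (A.1). ∎

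## Appendix B: Proof of Theorem 3.3

**The design.** Put $\tau^2=1/\{\lambda(1-\gamma)^4\}$ and

$$\mu(\xi,S)=\sqrt{\frac2\pi}\,\sqrt{\frac S{S+\tau^2(1-\xi)}}.$$

Let $S(\xi)\in(0,1]$ solve $(1-\xi)S'=-2\{1+\mu(\xi,S)\}S$ with $S(0)=1$. Define

$$\Lambda(\gamma,\lambda)=1+2(1-\gamma)^2\int_0^\gamma\frac{\mu(\xi,S(\xi))}{(1-\xi)^3}\,d\xi.\tag{B.1}$$

Since $S(\xi)\ge(1-\xi)^4$, we have $\mu\to\sqrt{2/\pi}$ as $\lambda\to\infty$. This gives the stated limit of $\Lambda$.

Let $y,f_1,\dots,f_k,w_1,\dots,w_k$ be independent standard normals. Split $\{1,\dots,k\}$ into consecutive blocks with lengths between $n^{3/4}$ and $2n^{3/4}$. For $j$ in the block $(t,t+b]$, put $\xi=t/n$ and $d=\{nS(\xi)\}^{-1/2}$, and set

$$x_{j,\pm}=(1-\xi)^2\{f_j\pm d(y+\tau w_j)\}.$$

The joint law of $(x,y)$ is nondegenerate. The largest variance is $1+o(1)$, and $\Sigma\succeq\operatorname{Cov}[x\mid y]\succeq(2+o(1))(\lambda n)^{-1}I$. Hence $\kappa\le\lambda n$ eventually. Write $F_j,W_j$ for the data columns of $f_j,w_j$.

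Consider the *forced* algorithm, which treats the blocks in order. Within a block, it pivots among the pairs from which nothing has yet been selected. It is independent of the blocks that it has not reached. The estimates below hold uniformly over the blocks with probability tending to one, by Gaussian tail bounds.

At the start of a block, let $\mathcal U$ be the span of the selected columns, and let $N=n-t$. Let $\perp$ denote projection off $\mathcal U$, and put $r=Y^\perp$.

**The forced algorithm agrees with column pivoting.** Ignore the scale factors $(1-\xi)^2$ for a moment. For an unused pair $j$ of the current block, the selected span lies in the span of $\mathcal U$, $Y$ and the other $F_i,W_i$ of the block. That span is independent of $F_j$, so the squared residuals of the pair are at least $N-2b-o(b)$.

In later blocks the squared residuals are at most $N+o(b)$. The scale factors reduce these, relative to the current block, by a factor of at most $(1-b/N)^4$. The partner of a selected variable has residual $O(1)$. So the unused pairs of the current block always win.

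**A priori bounds.** Let $s_j$ be the selected sign, and put $\tilde f_j=f_j+s_jd\tau w_j$. The data matrix of $(y,\tilde f_1,\dots,\tilde f_t)$ differs from that of $(y,f_1,\dots,f_t)$ by $O(1)$ in norm. Its singular values are therefore of order $\sqrt n$.

The population span $V$ of the selected variables is a hyperplane in the span of $y,\tilde f_1,\dots,\tilde f_t$. Its distance from $y$ is of order one. Hence $\|r\|^2\asymp n$ and $\rho^2\asymp1$. Let $G_V$ be the sample Gram matrix in an orthonormal basis of $V$. Its eigenvalues are of order $n$. By interlacing and the Marchenko–Pastur law,

$$\operatorname{tr}G_V^{-1}=\xi/(1-\xi)+o(1).\tag{B.2}$$

**The signs.** Within the block, put

$$g_j=\frac{F_j'r}{\|r\|},\qquad h_j=\frac{F_j^{\perp\prime}W_j}{\|F_j^\perp\|},\qquad D_j=d(r+\tau W_j^\perp),\qquad\eta=d\|r\|.$$

Given the past, the $g_j$ and $h_j$ are independent standard normals. For any signs, the matrix $\Xi$ with columns $F_j^\perp+s_jD_j$ satisfies

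$$\|\Xi'\Xi/N-I\|=o(1),\qquad\|\Xi'D_j\|=O(\sqrt b),\qquad(\Xi'r)_j=\|r\|\{g_j+\eta s_j+o(1)\}.\tag{B.3}$$

Let $e_j$ be the projection of $D_j$ onto the columns of $\Xi$ selected before pair $j$. Then $s_j$ is the sign of

$$F_j'D_j-F_j'e_j=d\big(\|r\|g_j+\tau\|F_j^\perp\|h_j\big)-F_j'e_j.$$

By (B.3), $\|e_j\|^2=O(b/n)$. For a fixed order and fixed signs, the variables $F_j'e_j/\|e_j\|$ with $e_j\neq0$ are independent standard normals. A union bound over the $2^bb!$ choices gives

$$\sum_j(F_j'e_j)^2=O(b^2\log b/n)=o(b).$$

So $s_j=\operatorname{sign}(\|r\|g_j+\tau\sqrt Nh_j)$ for all but $o(b)$ indices. With $\hat S=\|r\|^2/n$ and $\hat\mu=\mu(\xi,\hat S)$, it follows that $s'g/b=\hat\mu+o(1)$.

**The recursion.** Let $\hat\beta$ be the coefficient vector of $r$ regressed on $\Xi$, and put $\chi=1+2\eta\hat\mu+\eta^2$. By (B.3),

$$\|\hat\beta\|^2=\frac{\|r\|^2\chi b}{N^2}+o(b/n),\qquad d\,s'\hat\beta=\frac{\eta(\hat\mu+\eta)b}N+o(b/n).$$

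Let $v$ be the current prediction error, viewed as a population variable, so that $\|v\|^2=\rho^2$. Let $J_j\in V$ be the least-squares fit of $\tilde f_j$ on the previously selected variables. After the block, the prediction error is

$$(1-d\,s'\hat\beta)\,v-\sum_j\hat\beta_j\tilde f_j+\sum_j\hat\beta_jJ_j.$$

The middle sum is orthogonal to the other terms. Given the past, the signs and $\hat\beta$ depend only on $F^\perp,W^\perp$. The $J_j$ are linear in the complementary projections. So the last sum is conditionally $N(0,(1+o(1))\|\hat\beta\|^2G_V^{-1})$. Its squared norm is $\|\hat\beta\|^2(\operatorname{tr}G_V^{-1}+o(1))$, and its inner product with $v$ is $o(b/n)$.

Using (B.2), the values after the block are

$$\hat S_+=\hat S-\frac bN\,\chi\hat S+o(b/n),$$

$$\rho_+^2=\rho^2+\frac bN\left\{\frac{\chi\hat S}{(1-\xi)^2}-2\eta(\hat\mu+\eta)\rho^2\right\}+o(b/n).$$

Here $\eta=\{\hat S/S(\xi)\}^{1/2}$, and the initial values tend to $(1,1)$. This is an Euler scheme for a smooth differential equation, so it converges by Gronwall's inequality. By the choice of $S$, the solution has $\hat S=S$, $\eta=1$ and $\chi=2+2\mu$.

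Since $\hat\rho^2=\hat S/(1-\xi)^2$, the limit $\Lambda$ of $\rho^2/\hat\rho^2$ satisfies

$$(1-\xi)\Lambda'=-2(\Lambda-1)+2\mu,\qquad\Lambda(0)=1.$$

Its value at $\xi=\gamma$ is (B.1). ∎
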